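\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\dist}{dist}

\title{The Sharp Regularity Threshold\\ for Extreme Dual-Feasible Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how smooth a nonlinear extreme classical Dual-Feasible Function can be. Its derivative cannot be Lipschitz, but it can satisfy any weaker modulus of continuity, with the function affine on no interval. The same threshold holds piecewise in the single-row Gomory--Johnson model. There, for rational right-hand sides, the new extreme functions are dense among the continuous minimal functions.
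\end{abstract}

\section{Introduction}

Superadditive duality describes bounds and cuts for integer programs by functions of one variable. A \emph{classical Dual-Feasible Function} (cDFF) is a map $\phi\colon[0,1]\to[0,1]$ such that $\sum_i\phi(x_i)\le1$ for every finite family with $\sum_i x_i\le 1$. These functions go back to Lueker's work on bin packing \cite{Lueker} and are the subject of the monograph \cite{ACVR}. A cDFF is \emph{maximal} if no other cDFF dominates it. A maximal cDFF is \emph{extreme} if it is not the midpoint of two distinct maximal ones.

K\"oppe and Wang \cite{KW} produced extreme cDFFs by a conversion from Gomory--Johnson functions and by computer search. Their functions and their extremality test are piecewise linear, and they showed that the identity is the only strictly increasing extreme cDFF in that class. This leaves the question of whether an extreme function can be curved. On the domain $\R$, a continuously differentiable maximal DFF is linear \cite{RAVC}. A minimal Gomory--Johnson function is never differentiable at the origin. Maximal cDFFs, in contrast, can be smooth and nonlinear, so for them the question arises in its purest form.

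The parallel question for cut-generating functions has a longer history. Gomory and Johnson \cite{GJ03} conjectured that continuous facets are piecewise linear. Basu, Conforti, Cornu\'ejols, and Zambelli \cite{BCCZ} found a counterexample whose derivative takes two values almost everywhere. Basu, Conforti, Di Summa, and Paat \cite{BCDP} found one with countably many affine pieces and infinitely many slopes. Neither is piecewise $C^1$. In the positive direction, Di Summa \cite{DS} proved that continuous piecewise $C^2$ extreme functions are piecewise linear. His theorem is the closest earlier result. To our knowledge, the piecewise $C^1$ case has remained open.

The purpose of this paper is to locate the exact threshold in both models. In Section~\ref{s:dff}, we show that a derivative of bounded variation, in particular a Lipschitz derivative, forces a piecewise $C^1$ extreme cDFF to be piecewise linear. For every weaker modulus of continuity we construct a strictly increasing, nowhere affine extreme cDFF whose derivative satisfies that modulus. For example, one such function lies in $C^{1,\alpha}$ for all $\alpha<1$.

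In Section~\ref{s:gj}, we convert these cDFFs into Gomory--Johnson functions, in the direction opposite to \cite{KW}. It follows that Di Summa's theorem extends to piecewise $C^{1,1}$ functions and fails for every weaker modulus. Moreover, the counterexamples are dense when the right-hand side is rational.

Our construction adds finer and finer oscillations, in the spirit of Nash's $C^1$ embeddings \cite{Nash}. The conversion pushes a parameter to its limit, as in the tilting of knapsack facets \cite{AEGJ}. No results from these two papers are used. The results we do quote are stated in Appendix~\ref{a:lit}, and the detailed proofs are in Appendices~\ref{a:level}--\ref{a:pert}.

\section{Differentiable extreme functions}\label{s:dff}

A \emph{modulus} is a continuous, increasing, concave function $\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. As $h\downarrow0$, the ratio $\omega(h)/h$ either stays bounded or tends to infinity. A $C^1$ function is of class $C^{1,\omega}$ if $|\phi'(x)-\phi'(y)|\le C\omega(|x-y|)$ for some $C$. A function is \emph{piecewise $C^1$} if it is continuous and $[0,1]$ splits into finitely many closed intervals on each of which it is $C^1$.

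\begin{theorem}\label{t:dff}
An extreme cDFF of class $C^{1,\omega}$ other than the identity exists if and only if $\omega(h)/h\to\infty$. More precisely, the following hold.
\begin{enumerate}[(i)]
\item A piecewise $C^1$ extreme cDFF whose derivative has bounded variation is piecewise linear.
\item If $\omega(h)/h\to\infty$, there is an extreme cDFF $\phi$ of class $C^{1,\omega}$ such that every level set of $\phi'$ has measure zero. In particular, $\phi$ is strictly increasing and affine on no interval.
\end{enumerate}
\end{theorem}

The theorem rests on two propositions. The first identifies the obstruction. If enough values of $\phi'$ are taken only finitely often, then $\phi$ can be perturbed by a function with derivative $g(\phi')$.

\begin{proposition}\label{p:level}
Let $\phi$ be a piecewise $C^1$ extreme cDFF or extreme Gomory--Johnson function. For almost every $t$, the set $\{x\in[0,1]:\phi'(x)=t\}$ is empty or infinite.
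\end{proposition}

The second proposition provides a function that escapes this obstruction. We state it in a local form, which is needed in Section~\ref{s:gj}. Write $\nabla\phi(x,y)=\phi(x+y)-\phi(x)-\phi(y)$. Fix an integer $N\ge420$ and let $I_0=[0,420/N]$. Let $I\subseteq[0,1]$ be an interval of length at least $420/N$ with endpoints in $\frac1N\Z$. A continuous function $\psi$ on such an $I$ is \emph{tied} to a continuous function $\psi_0$ on $I_0$ if, for some $C$,
\[
|\psi(x+y)-\psi_0(x)-\psi(y)|\le C\,\nabla\phi(x,y)\qquad(x\in I_0;\ y,\,x+y\in I).
\]

\begin{proposition}\label{p:main}
Suppose that $\omega(h)/h\to\infty$ and $N\ge420$. There is a maximal cDFF $\phi$ of class $C^{1,\omega}$ with the following properties.
\begin{enumerate}[(i)]
\item $\phi(i/N)=i/N$ and $\phi'(i/N)=0$ for $0\le i\le N$, and $\phi'$ maps each interval $[\frac{i-1}N,\frac iN]$ onto $[0,3]$.
\item Every level set of $\phi'$ has measure zero.
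\item If $\psi_0$ is tied to itself, there are $\alpha,\beta\in\R$ such that every function tied to $\psi_0$ has the form $\alpha\phi(x)+\beta x+\mathrm{const}$.
\end{enumerate}
\end{proposition}

The idea is as follows. A curve of additive pairs $(x,y)$ can be made strictly superadditive between two of its points. This imposes a linear condition on $g$, but uses up the curve. Oscillations of $\phi'$ create new additive curves, and they increase the second derivative by a factor that does not depend on how fine they are. We repeat both operations infinitely often.

\begin{proof}[Proof of Theorem~\ref{t:dff}]
Proposition~\ref{p:level} is proved in Appendix~\ref{a:level}, and Proposition~\ref{p:main} in Appendices~\ref{a:constr} and~\ref{a:pert}.

\smallbreak\noindent\emph{Part (i).}
By Theorem~\ref{t:banach}, almost every level set of $\phi'$ is finite. By Proposition~\ref{p:level}, almost every level set is then empty. The range of $\phi'$ on each piece is thus an interval of measure zero, hence a point.

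\smallbreak\noindent\emph{Part (ii).}
Take $\phi$ from Proposition~\ref{p:main}, and suppose that $\phi\pm\psi$ are maximal. Both functions are nondecreasing, so $\psi$ is continuous. Both are superadditive, so $|\nabla\psi|\le\nabla\phi$. Hence $\psi|_{I_0}$ and $\psi$ are tied to $\psi|_{I_0}$. As $\psi(0)=\psi(1)=0$, we obtain $\psi(x)=\alpha(\phi(x)-x)$. Finally, $|\psi(x)|\le\phi(x)=o(x)$ as $x\downarrow0$, so $\alpha=0$.

\smallbreak
If $\omega(h)/h$ is bounded, then an extreme cDFF of class $C^{1,\omega}$ is affine by (i), so it is the identity. This proves the first assertion.
\end{proof}

\section{Relation to Gomory--Johnson functions}\label{s:gj}

Fix $b\in(0,1)$. A function $\pi\colon\R\to\R_+$ is \emph{valid} for the single-row Gomory--Johnson model if $\sum_r\pi(r)y(r)\ge1$ for all finitely supported $y\colon\R\to\Z_+$ with $\sum_r r\,y(r)\in b+\Z$. Minimal and extreme valid functions are recalled in Appendix~\ref{a:lit}.

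\begin{theorem}\label{t:gj}
The following hold in the single-row Gomory--Johnson model.
\begin{enumerate}[(i)]
\item A piecewise $C^1$ extreme function whose derivative has bounded variation on $[0,1]$ is piecewise linear.
\item Suppose that $\omega(h)/h\to\infty$. Let $\pi$ be a continuous piecewise linear minimal function with two slopes and rational values at its breakpoints. Then $\pi$ is a uniform limit of extreme functions that are of class $C^{1,\omega}$ on each closed piece of $\pi$ and whose derivatives have only null level sets.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (i).} The proof of Theorem~\ref{t:dff}\,(i) applies without change.

\smallbreak\noindent\emph{Part (ii).}
Let the slopes be $s_+>0$ and $-s_-<0$, and call the corresponding pieces rising and falling. Choose $N$ such that the range of $\pi$ on each piece has endpoints in $\frac1N\Z$ and length at least $420/N$. Arbitrarily large $N$ qualify. Take $\phi$ from Proposition~\ref{p:main} and put $\theta(y)=y-\phi(y)$. Then $|\theta|\le1/N$, $\theta(1-y)=-\theta(y)$, and $\theta$ vanishes on $\frac1N\Z\cap[0,1]$.

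Let $\theta_+$ equal $\theta\circ\pi$ on the rising pieces and $0$ elsewhere. Define $\theta_-$ in the same way for the falling pieces. Set
\[
\pi_\lambda=\pi+\lambda_+\theta_++\lambda_-\theta_-,\qquad
\Lambda=\{\lambda\in\R^2_+:\pi_\lambda\text{ is subadditive}\}.
\]
Each $\pi_\lambda$ is continuous, periodic, and symmetric, and it vanishes at $0$. So $\pi_\lambda$ is minimal for $\lambda$ in the closed convex set $\Lambda$. We look for an extreme point of $\Lambda$ with both coordinates positive.

\smallbreak\noindent\emph{Step 1: bounds on $\Lambda$.}
Subadditivity gives $\pi_\lambda'(0^-)\le\pi_\lambda'(x)\le\pi_\lambda'(0^+)$. We have $\theta'(0)=1$, and $\theta'$ takes the value $-2$ inside the range of each piece. Hence
\[
2s_+\lambda_+-s_-\lambda_-\le s_++s_-,\qquad 2s_-\lambda_--s_+\lambda_+\le s_++s_-
\]
on $\Lambda$. Put $\ell(\lambda)=(s_+\lambda_++s_-\lambda_-)/(s_++s_-)$. Then $\ell\le2$ on $\Lambda$, and $\ell\le\frac12$ at the points of $\Lambda$ on the axes. In particular, $\Lambda$ is compact, with a bound independent of $N$.

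\smallbreak\noindent\emph{Step 2: a point with $\ell>\frac12$.}
The function $\Phi(y)=(3y-\phi(y))/2$ is strictly increasing, and $\sum_{m=1}^3\Phi(y_m)\ge1$ whenever $\sum_m y_m=1$. For $x_1+x_2+x_3\equiv b\pmod 1$ put
\[
y_m=\pi(x_m),\qquad d=\sum_m y_m-1\ge0,\qquad \tilde d=\sum_m\Phi(y_m)-1\ge0.
\]
We claim that $\tilde d\ge cd$ for a constant $c\in(0,1)$. Since $\tilde d>0$ wherever $d>0$, compactness reduces the claim to small $d>0$.

If all three points lie inside pieces of the same slope, $d$ takes one of finitely many values. So we may assume that one point is a breakpoint, or that two points lie on pieces of opposite slopes. In the second case, move these two points downhill, keeping their sum fixed. As $d$ stays nonnegative, one of them reaches a breakpoint before its value has dropped by more than $d$. In either case we may assume that $y_1$ is within $d$ of $\frac1N\Z$. Since $d$ is small, $\Phi'\ge1$ within $2d$ of $\frac1N\Z$.

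If $y_1\ge d$, then $\tilde d\ge\Phi(y_1)-\Phi(y_1-d)\ge d$. If $y_1<d$, then $y_2+y_3>1$, so $\tilde d\ge\Phi(y_1)\ge y_1$. Moreover,
\[
d=\pi(x_1)+\pi(x_2)-\pi(x_1+x_2)\le\pi(x_1)+\pi(-x_1)\le Cy_1 .
\]
The last inequality holds because the zeros of $\pi$ form a finite subgroup of $\R/\Z$, and $\pi$ is comparable to the distance from this subgroup. The claim follows.

By the claim and symmetry, $(\Phi\circ\pi-c\pi)/(1-c)$ is subadditive. This function is $\pi_\lambda$ with $\lambda_+=\lambda_-=\frac1{2(1-c)}>\frac12$.

\smallbreak\noindent\emph{Step 3: extremality.}
Let $\lambda$ be an extreme point of $\Lambda$ that maximizes $\ell$. By Steps 1 and 2, $\lambda_+,\lambda_->0$. Thus $\pi_\lambda$ has the required regularity and null level sets, and $\|\pi_\lambda-\pi\|_\infty=O(1/N)$.

Suppose that $\pi_\lambda\pm\psi$ are minimal. They lie between $0$ and $2\pi_\lambda$, so they are continuous at $0$, and hence everywhere by subadditivity. Also $|\nabla\psi|\le|\nabla\pi_\lambda|$. If $x$ lies in the piece to the right of $0$, and $x'$ and $x+x'$ lie in one rising piece, then
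\[
\pi(x+x')=\pi(x)+\pi(x'),\qquad |\nabla\pi_\lambda(x,x')|=\lambda_+\nabla\phi(\pi(x),\pi(x')).
\]
So, in the coordinate $y=\pi(x)$, the restriction of $\psi$ to each rising piece is tied to the function on $I_0$ given by the first piece. The same holds for the falling pieces and the piece to the left of $0$.

By Proposition~\ref{p:main}\,(iii), there is $\alpha=(\alpha_+,\alpha_-)$ such that $\psi-\alpha_+\theta_+-\alpha_-\theta_-$ has one constant slope on all rising pieces and one on all falling pieces. This continuous function vanishes at $0$, $b$, and $1$, which gives two homogeneous linear equations for its two slopes. The equations are independent, because the slopes of $\pi$ satisfy the nonzero equation for $[0,1]$ and violate the one for $[0,b]$. Therefore $\pi_\lambda\pm\psi=\pi_{\lambda\pm\alpha}$. Then $\lambda\pm\epsilon\alpha\in\Lambda$ for small $\epsilon>0$, so $\alpha=0$.
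\end{proof}

\begin{corollary}
Suppose that $\omega(h)/h\to\infty$. For every $b\in(0,1)$ there is a nowhere affine extreme function of class $C^{1,\omega}$ on $[0,b]$ and on $[b,1]$. For rational $b$, the nowhere affine, piecewise $C^{1,\omega}$ extreme functions are uniformly dense among the continuous minimal functions.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{t:gj}\,(ii) to the Gomory mixed-integer function, whose breakpoint values are $0$ and $1$, and to the functions of Theorem~\ref{t:bhm}. The latter have rational breakpoint values, since their slopes solve the nonsingular rational system $\pi(b)=1$, $\pi(1)=0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ACVR} C.~Alves, F.~Clautiaux, J.~Val\'erio de Carvalho, and J.~Rietz, \emph{Dual-Feasible Functions for Integer Programming and Combinatorial Optimization}, Springer, 2016.
\bibitem{AEGJ} J.~Ar\'aoz, L.~Evans, R.~E. Gomory, and E.~L. Johnson, \emph{Cyclic group and knapsack facets}, Math. Program. 96 (2003), 377--408.
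\bibitem{Banach} S.~Banach, \emph{Sur les lignes rectifiables et les surfaces dont l'aire est finie}, Fund. Math. 7 (1925), 225--236.
\bibitem{BCCZ} A.~Basu, M.~Conforti, G.~Cornu\'ejols, and G.~Zambelli, \emph{A counterexample to a conjecture of Gomory and Johnson}, Math. Program. 133 (2012), 25--38.
\bibitem{BCDP} A.~Basu, M.~Conforti, M.~Di Summa, and J.~Paat, \emph{Extreme functions with an arbitrary number of slopes}, arXiv:1701.06700.
\bibitem{BHK} A.~Basu, R.~Hildebrand, and M.~K\"oppe, \emph{Light on the infinite group relaxation}, arXiv:1410.8584.
\bibitem{BHM} A.~Basu, R.~Hildebrand, and M.~Molinaro, \emph{Minimal cut-generating functions are nearly extreme}, arXiv:1701.06698.
\bibitem{DS} M.~Di Summa, \emph{Piecewise smooth extreme functions are piecewise linear}, Math. Program. 179 (2020), 265--293.
\bibitem{GJ72} R.~E. Gomory and E.~L. Johnson, \emph{Some continuous functions related to corner polyhedra, I}, Math. Program. 3 (1972), 23--85.
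\bibitem{GJ03} R.~E. Gomory and E.~L. Johnson, \emph{T-space and cutting planes}, Math. Program. 96 (2003), 341--375.
\bibitem{KW} M.~K\"oppe and J.~Wang, \emph{Structure and interpretation of dual-feasible functions}, arXiv:1706.04282.
\bibitem{KZ} M.~K\"oppe and Y.~Zhou, \emph{All cyclic group facets inject}, arXiv:1807.09758.
\bibitem{Lueker} G.~S. Lueker, \emph{Bin packing with items uniformly distributed over intervals $[a,b]$}, Proc. 24th FOCS, 1983, 289--297.
\bibitem{Nash} J.~Nash, \emph{$C^1$ isometric imbeddings}, Ann. of Math. 60 (1954), 383--396.
\bibitem{RAVC} J.~Rietz, C.~Alves, J.~M. Val\'erio de Carvalho, and F.~Clautiaux, \emph{Computing valid inequalities for general integer programs using an extension of maximal dual feasible functions to negative arguments}, Proc. ICORES, 2012.
\end{thebibliography}

\appendix

\section{Results from the literature}\label{a:lit}

\begin{theorem}[{\cite[Theorem 2.1]{ACVR}}]
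The maximal cDFFs are the superadditive functions $\phi\colon[0,1]\to[0,1]$ with $\phi(0)=0$ and $\phi(x)+\phi(1-x)=1$.
\end{theorem}

In particular, maximal cDFFs are nondecreasing. A valid Gomory--Johnson function is \emph{minimal} if no other valid function lies below it. It is \emph{extreme} if it is not the midpoint of two distinct valid functions. Equivalently, it is minimal and is not the midpoint of two distinct minimal functions \cite{BHK}.

\begin{theorem}[{\cite{GJ72}; \cite[Theorem 2.6]{BHK}}]
The minimal functions are the $\Z$-periodic subadditive functions $\pi\colon\R\to\R_+$ with $\pi(0)=0$ and $\pi(x)+\pi(b-x)=1$.
\end{theorem}

For bounded subadditive $\pi$, nonnegativity is automatic, since $\pi(nx)\le n\pi(x)$.

\begin{theorem}[{\cite[Theorem 2]{BHM}, as stated in \cite[Theorem 1.7]{KZ}}]\label{t:bhm}
For rational $b$, every continuous minimal function is a uniform limit of continuous piecewise linear extreme functions with two slopes and rational breakpoints.
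\end{theorem}

\begin{theorem}[\cite{Banach}]\label{t:banach}
The total variation of a continuous function $f$ on a compact interval equals $\int_\R\#f^{-1}(t)\,dt$.
\end{theorem}

\section{Critical triples and the proof of Proposition~\ref{p:level}}\label{a:level}

We treat both models together. For cDFFs, let $X=[0,1]$ and $b=1$. For Gomory--Johnson functions, let $X=\R/\Z$ and $\phi=-\pi$. Let $T=\{x\in X^3:x_1+x_2+x_3=b\}$. Let $B$ be a finite set containing $0$, $b$, and the breakpoints of $\phi$. A triple in $T$ is \emph{critical} if $\phi'$ has the same value at all of its coordinates outside $B$.

\begin{lemma}\label{l:crit}
Let $\phi$ be piecewise $C^1$, with $\phi(0)=0$ and $\phi(x)+\phi(b-x)=\phi(b)$. Then $\phi$ is superadditive if and only if $\sum_m\phi(x_m)\le\phi(b)$ at every critical triple.
\end{lemma}

\begin{proof}
By symmetry, superadditivity is equivalent to this inequality on all of $T$. A maximizer of the sum on $T$ is critical, because any two coordinates outside $B$ can be moved in opposite directions.
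\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:level}]
Suppose that the values $t$ with a finite nonempty level set do not form a null set. Discard the one-sided derivatives at $B$ and the countably many strict local extreme values of $\phi'$. For each remaining $t$ there are disjoint closed intervals $U_1,\dots,U_n$, with rational endpoints and missing $B$, that cover the level set and each contain exactly one point $x_i(t)$ of it, in the interior. The function $\phi'-t$ changes sign at $x_i(t)$.

There are countably many such families of intervals, so one of them serves a non-null set of values $t$. This set is Borel, because the values taken at least once on a compact interval form a compact set and those taken at least twice form an $F_\sigma$ set. It therefore contains a compact set $K$ of positive measure. The functions $x_i\colon K\to U_i$ have closed graphs, so they are continuous. Add to them one constant function $x_i$ for each point of $B$.

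We now shrink $K$ finitely many times. Before each shrinking, we replace $K$ by the support of Lebesgue measure on it. We then intersect it with a short interval centered at one of its points, so the measure stays positive. First we arrange, for each $(i,j,k)$, that $x_i+x_j+x_k=b$ holds everywhere or nowhere on $K$. Let $J_i$ be the interval, or point, spanned by $x_i(K)$. One more shrinking gives $|J_i|<\frac13$ and the following two properties.
\begin{enumerate}[(a)]
\item Outside $\bigcup_iJ_i$, the derivative $\phi'$ takes no value in $[\min K,\max K]$.
\item If $J_i\times J_j\times J_k$ meets $T$, then $x_i+x_j+x_k=b$ on $K$.
\end{enumerate}

Choose a nonzero $\gamma\in L^\infty(K)$ with $|\gamma|\le\frac12$ and $\int\gamma=\int x_i\gamma=0$ for $i\le n$. Extend $\gamma$ by zero, and define
\begin{equation}\label{e:psi}
g(t)=\int_{-\infty}^t\gamma(u)\,du,\qquad
\psi(x)=\int_{u<\phi'(x)}\bigl(x-x_i(u)\bigr)\gamma(u)\,du\quad(x\in U_i),
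\end{equation}
with $\psi=0$ elsewhere. For $u\in K$ and $x\in U_i$, the condition $u<\phi'(x)$ says that $x$ lies on a fixed side of $x_i(u)$. Hence $\psi$ vanishes outside $\bigcup_iJ_i$, it is $C^1$, and $\psi'=g\circ\phi'$. In particular $\psi\ne0$. Since $\phi'(b-x)=\phi'(x)$, we also have $\psi(x)+\psi(b-x)=0$.

The maps $t\mapsto t\pm g(t)$ are strictly increasing, so $\phi\pm\psi$ have the same critical triples as $\phi$. We claim that $\psi$ sums to zero over each critical triple. This is clear unless the common slope $t$ lies in $[\min K,\max K]$. In that case the triple lies in some $J_i\times J_j\times J_k$ by (a). The three integrals in \eqref{e:psi} then run over $u<t$, with zero integrand for a point of $B$, and their integrands sum to zero by (b).

By Lemma~\ref{l:crit}, $\phi\pm\psi$ are superadditive. In the cDFF case they are also nondecreasing, since $K\subseteq[0,\infty)$ and so $t\pm g(t)\ge0$ for $t\ge0$. In both models this contradicts extremality.
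\end{proof}

\section{Construction of the function in Proposition~\ref{p:main}}\label{a:constr}

Replacing $\omega$ by $\min\{\omega(h),\sqrt h\}$, we may assume that $\omega(h)\le\sqrt h$. Let $(p_1,p_2,p_3,p_4)=(2,3,5,7)$ and $P=210$. For $j\in\Z$, put $\chi_k(j)=0$ if $p_k\mid j$, and $\chi_k(j)=1$ otherwise. The expression
\begin{equation}\label{e:chi}
\chi_k(j)+\chi_k(j')-\chi_k(j+j')
\end{equation}
is nonnegative, and it vanishes if $P$ divides $j$ or $j'$. For $(j,j')=(P/p_{k_0},1)$ it is positive if and only if $k=k_0$.

\subsection{Arcs and systems}

We parametrize pieces of a graph by their slope, using the Legendre transform. A \emph{window} is a nondegenerate closed interval $W\subseteq[0,3]$ with rational endpoints. An \emph{arc} over $W$ is a function $F\in C^1(W)$ such that $F''$ is a nonzero rational constant on each half of $W$, with the same sign $\sigma(F)$ on both halves. We call $F$ positive or negative accordingly. The curve
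\[
t\longmapsto\bigl(-F'(t),\ F(t)-tF'(t)\bigr)
\]
is the graph of a $C^1$ function on the interval $I(F)=-F'(W)$, and its slope at parameter $t$ is $t$. We identify $F$ with this graph. Positive arcs give concave graphs. The arc $F^*=1-t-F$ is the reflection of $F$ in the point $(\frac12,\frac12)$.

For a triple $r=(F_1,F_2,F_3)$ of arcs, with repetitions allowed, put $S_r=F_1+F_2+F_3-(1-t)$. The three points $(x_m,y_m)$ of slope $t$ satisfy
\begin{equation}\label{e:S}
\sum_m x_m=1-S_r'(t),\qquad \sum_m y_m=1+S_r(t)-tS_r'(t).
\end{equation}
So Lemma~\ref{l:crit} asks that $S_r\le0$ wherever $S_r'=0$. We call $r$ a \emph{relation} if $S_r\equiv0$.

\begin{definition}
A \emph{system} over $W$ is a finite family of arcs, closed under $*$, with rational labels $w_1(F),\dots,w_4(F)\in[-1,1]$ such that $w_k(F^*)=-w_k(F)$. Writing $w_k(r)=\sum_m w_k(F_m)$, we require the following.
\begin{enumerate}
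\item[(S1)] If $r$ is not a relation, then $S_r<0$ at every zero of $S_r'$ in the interior of $W$.
\item[(S2)] Every relation $r$ has exactly one negative arc, and $w_k(r)\ge0$ for all $k$.
\end{enumerate}
A relation is \emph{neutral} if all $w_k(r)$ vanish. It is a \emph{$k$-test} if $w_k(r)>0$ and the other three label sums vanish.
\end{definition}

\subsection{The initial system}

Let $E$ be the arc over $[0,3]$ with $E(0)=1/N$ and $E'(0)=-1/N$, and with $N(N+1)E''$ equal to $\frac59$ on the first half and $\frac19$ on the second. This density has mass $1$ and mean $1$. Hence $-E'$ decreases from $\frac1N$ to $\frac1{N+1}$. The function $e=E+(1-t)E'$ has derivative $(1-t)E''$, so it vanishes at $0$ and $3$ and is positive in between.

Take the arcs $A_i=iE$ and $A_i^*$ for $1\le i\le N$, with $w_k(A_i)=\chi_k(i)$. A triple with $\nu$ negative arcs has $S_r=zE+(\nu-1)(1-t)$ for an integer $z$. At a zero of $S_r'$ we have $zE'=\nu-1$ and $S_r=ze$. If this zero is $0$ or $3$, then $S_r=0$ there. At an interior zero there are three cases.
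\begin{itemize}
\item If $\nu=0$, then $N<z<N+1$, which is impossible.
\item If $\nu=1$, then $z=0$, and $r$ is a relation $(A_i,A_j,A_{i+j}^*)$, up to order.
\item If $\nu\ge2$, then $z<0$, so $S_r<0$.
\end{itemize}
Together with \eqref{e:chi}, this shows that the arcs form a system.

The endpoints of these arcs lie on the diagonal. The arc $A^*_{N+1-i}$ covers $[\frac{i-1}N,\frac i{N+1}]$, with slope increasing from $0$ to $3$. The arc $A_i$ covers $[\frac i{N+1},\frac iN]$, with slope decreasing to $0$. So the arcs form the graph of a $C^1$ function $\phi_0$, which is a maximal cDFF by Lemma~\ref{l:crit}.

\subsection{Refinement of a system}

Consider a system over $W$. Choose a positive integer $M$ such that all values $n=MF''$, over all arcs and both halves, are multiples of $P$. Choose a rational $\rho$ slightly below $1/M$, so that always
\begin{equation}\label{e:rho}
\rho|n|<|F''|<\rho(|n|+1).
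\end{equation}
Let $\mu>0$ be the least distance from a value $F''$ to $\rho\Z$. Fix a rational $\epsilon$ with $0<\epsilon<\min\{\mu/8,\rho/36\}$. A last rational parameter $\eta\in(0,1]$ will be chosen small. \emph{The numbers $M,\rho,\mu,\epsilon$, and the constants $C$ below, do not depend on $\eta$.}

Divide the interior of $W$ into windows $W_i=[t_i,t_{i+1}]$, $i\in\Z$, where $t_0$ is the midpoint and $\dist(t_i,\partial W)=\frac12|W|(1+\eta)^{-|i|}$. Then $|W_i|=\eta\dist(W_i,\partial W)$, and adjacent lengths differ by a factor of at most $2$. The halves of the $W_i$ are the \emph{cells} of $W$.

Any three consecutive cells support a quadratic B-spline. This is a $C^1$ function on $\R$ that is positive inside their union, vanishes outside it, and has a constant rational second derivative on each cell. Thus $W_i\cup W_{i+1}$ supports two B-splines, $V_i$ and $\tilde V_i$. Scale them so that their second derivatives are at most $\frac13$ in absolute value, and put
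\[
D_1=\sum_{i\text{ even}}(V_i+\tilde V_i),\qquad D_2=\sum_{i\text{ even}}(V_i+2\tilde V_i).
\]
Define $D_3$ and $D_4$ by the same sums over odd $i$. Each $D_k$ is nonnegative on $\R$, has a $1$-Lipschitz derivative, and is positive in the interior of every $W_i$. On $W_i$ we have $|D_k'|\le3|W_i|$ and $D_k\le9|W_i|^2$.

For $n>0$, define the staircase
\[
\Gamma(n)=\{(j,l)\in\Z^2: j,l\ge0,\ j+l=n\}\cup\{(j,l)\in\Z^2: j,l\ge1,\ j+l=n+1\},
\]
and let $\Gamma(-n)=-\Gamma(n)$. For an arc $F$, put $\hat F=F-\epsilon\sum_kw_k(F)D_k$. The \emph{children} of $F$ over $W_i$ are
\begin{equation}\label{e:child}
F_{j,l}(t)=\hat F(t)-\frac\rho2\bigl(j(t-t_i)^2+l(t_{i+1}-t)^2\bigr),\qquad(j,l)\in\Gamma(n),
\end{equation}
where $n=MF''|_{W_i}$. They are arcs with $|F_{j,l}''|\ge\mu/2$, and $(F_{j,l})^*=(F^*)_{-j,-l}$.

Let $F$ be positive. By \eqref{e:rho}, its $n+1$ children with $j+l=n$ are positive; we give them the labels $w_k=\chi_k(j)$. Its other $n$ children are negative; we give them the labels $w_k=1-1/p_k$. Children of negative arcs are labeled by reflection. Summing over the children $G$ of any $F$ over $W_i$, we obtain
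\begin{equation}\label{e:balance}
\sum_G\sigma(G)G''=\sigma(F)\hat F'',\qquad\sum_G\sigma(G)w_k(G)=0.
\end{equation}
The second identity uses $p_k\mid n$.

The value and derivative of $F_{j,l}$ at $t_{i+1}$ depend only on $j$, and those at $t_i$ depend only on $l$. So for positive $F$ the children, taken in the order
\[
(0,n),\ (1,n),\ (1,n-1),\ (2,n-1),\ \dots,\ (n,1),\ (n,0),
\]
join from left to right into a $C^1$ graph. This graph connects the points of $\hat F$ with slopes $t_{i+1}$ and $t_i$. These graphs fit together for $i\in\Z$ and accumulate at the two endpoints of $F$. Negative arcs behave in the same way, by reflection. Thus the children of $F$, together with the endpoints of $F$, form a new $C^1$ graph over $I(F)$ with the same endpoints and end slopes. All its other slopes lie in the interior of $W$.

A triple of children \emph{descends} from $r=(F_1,F_2,F_3)$ if its $m$-th arc is a child of $F_m$. We use the same word across several generations.

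\begin{lemma}\label{l:refine}
For all sufficiently small $\eta$, the following hold for every $i$.
\begin{enumerate}[(i)]
\item The children over $W_i$ form a system. Its relations are the triples that descend from a neutral relation and whose indices $(j,l)$ sum to $(0,0)$.
\item Take the points of slope $t_i$ on three children, each over $W_{i-1}$ or $W_i$. If their abscissas sum to $1$, then their ordinates sum to at most $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r$ be the triple of parents, and let $S$ be the function in \eqref{e:S} for the triple of children. In (ii), only $S(t_i)$ and $S'(t_i)$ are used.

Suppose first that $r$ is not a relation. There is $c>0$ such that every $t\in W$ satisfies
\[
|S_r'(t)|\ge c\dist(t,\partial W)\qquad\text{or}\qquad S_r(t)\le-c.
\]
By compactness, it suffices to check this locally. It is clear near a point where $S_r'\ne0$ or $S_r<0$. By (S1), any other point is an endpoint of $W$, and $S_r''$ is a nonzero constant next to it, so the first alternative holds there. By \eqref{e:child}, both $|S-S_r|$ and $|S'-S_r'|$ are at most $C\eta\dist(t,\partial W)$. For small $\eta$, therefore, $S'=0$ implies $S<0$. This settles both parts for such $r$.

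Now let $r$ be a relation, and put $\delta=\epsilon\sum_kw_k(r)D_k\ge0$. The derivative $\delta'$ is $\frac\rho3$-Lipschitz on $\R$, and $|\delta'|<\rho|W_i|$ on $W_i$. Taylor's estimate at the point $t-3\delta'(t)/\rho$ gives Glaeser's inequality $\delta'^2\le\frac23\rho\delta$.

\smallbreak\noindent\emph{Part (i).}
Put $u=t-t_i$ and $v=t_{i+1}-t$, and let $(J,L)$ be the sum of the three indices. Then
\[
S=-\delta-\frac\rho2(Ju^2+Lv^2),\qquad S'=-\delta'-\rho(Ju-Lv).
\]
The three integers $n$ sum to zero, and exactly one parent is negative. Hence $J+L=\nu-1\ge-1$, where $\nu$ is the number of negative children. This leaves three cases.
\begin{itemize}
\item If $J,L\ge0$, then $S<0$ in the interior of $W_i$, unless $J=L=0$ and $r$ is neutral. In that case $S\equiv0$ and $\nu=1$.
\item If $JL<0$, then $|Ju-Lv|\ge|W_i|$, so $S'$ has no zero.
\item If $(J,L)=(-1,0)$, an interior zero of $S'$ has $\delta'=\rho u\ne0$. There $\delta>0$ and $S=\delta'^2/(2\rho)-\delta\le-\frac23\delta<0$. The case $(0,-1)$ is symmetric.
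\end{itemize}
This proves (S1), the description of the relations, and the first half of (S2).

It remains to check the labels. Write $r=(F,G,H^*)$ with $F,G,H$ positive. A relation descending from $r$ has the form
\begin{equation}\label{e:rel}
\bigl(F_{j,l},\ G_{j',l'},\ (H_{j+j',\,l+l'})^*\bigr).
\end{equation}
If its first two arcs are positive, its $k$-th label sum is \eqref{e:chi}. If the first is negative, then so is $H_{j+j',l+l'}$, and the sum is $\chi_k(j')$. If the second is negative, the sum is $\chi_k(j)$. All of these are nonnegative.

\smallbreak\noindent\emph{Part (ii).}
Let $J$ be the sum of the indices $j$ of the children over $W_{i-1}$. Let $L$ be the sum of the indices $l$ of the children over $W_i$. At $t_i$,
\[
S=-\delta-\frac\rho2\bigl(J|W_{i-1}|^2+L|W_i|^2\bigr),\qquad S'=-\delta'-\rho\bigl(J|W_{i-1}|-L|W_i|\bigr).
\]
If $J,L\ge0$, then $S\le0$. Otherwise exactly one of $J,L$ is negative, because only one parent is negative. Then $S'\ne0$, since $|\delta'(t_i)|<\rho\min\{|W_{i-1}|,|W_i|\}$.
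\end{proof}

The next lemma shows that a single neutral relation supplies everything needed in the following generation.

\begin{lemma}\label{l:connect}
Let $r$ be a neutral relation and let $i\in\Z$. Regard the children over $W_i$ of the three arcs of $r$ as three disjoint families. The neutral relations descending from $r$ form a connected hypergraph on the union of these families. For each $k$, some $k$-test over $W_i$ descends from $r$.
\end{lemma}

\begin{proof}
We use the notation \eqref{e:rel}, with $n_H=n_F+n_G$. By the label sums just computed, $G_{n_G,0}$ lies in a neutral relation with each child of $F$. Likewise, $F_{0,n_F}$ lies in one with each child of $G$. So the first two families are connected.

Every $(j,l)\in\Gamma(n_H)$ satisfies $(j-n_G,l)\in\Gamma(n_F)$ or $(j,l-n_F)\in\Gamma(n_G)$. Indeed, if the first fails, then $l\ge n_F+1$, which gives the second. Hence these relations also reach every child of $H^*$. Finally, the positive children with $j=P/p_k$ and $j'=1$ give a $k$-test.
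\end{proof}

\subsection{Passage to the limit}

\begin{proof}[Proof of Proposition~\ref{p:main}, Parts (i) and (ii)]
The initial system is generation $0$. Refining every system of generation $q$, each with its own parameters, gives generation $q+1$. Let $\phi_{q+1}$ arise from $\phi_q$ by replacing each arc of generation $q$ with its children. The arcs of any one generation cover all but countably many points of $[0,1]$.

Let $F$ be an arc of generation $q$, and let $\xi=\phi_{q+1}'-\phi_q'$. On $I(F)$, the function $\xi$ is $(3/\mu)$-Lipschitz, and it vanishes at the endpoints. A point $x$ of a child over $W_i$ equals $-\hat F'(t)$ for some $t\in W_i$. Its new slope lies in $W_i$, and its old slope is within $C|W_i|$ of $t$. So $|\xi|\le C\eta$, and
\[
|\xi(x)-\xi(y)|\le\min\{3|x-y|/\mu,\ 2C\eta\}\qquad(x,y\in I(F)).
\]
Since $\omega(h)/h\to\infty$, we can choose $\eta$ so small that the right side is at most $2^{-q}\omega(|x-y|)$. We also require that Lemma~\ref{l:refine} applies, and that $|I(G)|\le2^{-q}$ for all children $G$.

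As $\xi$ vanishes outside the interiors of the intervals $I(F)$, we get $|\xi(x)-\xi(y)|\le2^{1-q}\omega(|x-y|)$ on $[0,1]$. Hence $\phi_q$ converges in $C^1$ to a function $\phi$ of class $C^{1,\omega}$. The endpoints of every arc stay on all later graphs, with the same slope. The slopes on an arc over $W$ stay in $W$, and they reach $\partial W$ only at its endpoints. This gives (i).

Each $\phi_q$ is symmetric and nondecreasing. We check superadditivity by induction, using Lemma~\ref{l:crit} with $B=\{0,1\}$. Triples that meet $B$ give equality, so let $t$ be the common slope of any other critical triple. If $t$ is interior to a window of generation $q$, use (S1) and \eqref{e:S}. If $t$ is an endpoint of such a window, use Lemma~\ref{l:refine}\,(ii). Otherwise $t$ is an endpoint of an earlier window, and the points of slope $t$ are the same as for $\phi_{q-1}$. Thus all $\phi_q$, and hence $\phi$, are maximal cDFFs.

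Next we show that later refinements preserve the distribution of slopes. For every arc $F$, every subwindow $W_i$ of its window, and every continuous $g$ on $W_i$, we claim that
\begin{equation}\label{e:dist}
\int_{-\hat F'(t_i)}^{-\hat F'(t_{i+1})}g(\phi'(x))\,dx=-\int_{W_i}g\,\hat F''\,dt.
\end{equation}
We prove this with $\phi_{q+d}$ in place of $\phi$, where $q$ is the generation of $F$, by induction on $d\ge1$ for all $F$ at once. For $d=1$, the left side is $-\sigma(F)\sum_G\sigma(G)\int gG''$, where $G$ runs over the children over $W_i$. The first identity in \eqref{e:balance} gives the claim. For $d>1$, apply the induction hypothesis to each $G$ and sum over the subwindows of $W_i$. This gives the same expression with $\hat G''$ in place of $G''$, and the second identity in \eqref{e:balance} shows that its value is unchanged. Letting $d\to\infty$ proves \eqref{e:dist}.

Applied to the initial arcs, \eqref{e:dist} shows that the image of Lebesgue measure under $\phi'$ has density $\sum_F|\hat F''|$. This gives (ii).
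\end{proof}

\section{Perturbations and the proof of Proposition~\ref{p:main}\,(iii)}\label{a:pert}

The function $\phi$ has no affine pieces, so the Interval Lemma used in \cite{KW} is not available. The following lemma takes its place.

\begin{lemma}\label{l:slope}
Let $r=(F_1,F_2,F_3)$ be a neutral relation of the initial system. Let $\psi_m$ be continuous on $I(F_m)$, and suppose that
\[
\Bigl|\sum_m\psi_m(x_m)\Bigr|\le C\Bigl(1-\sum_m\phi(x_m)\Bigr)\qquad\text{whenever }x_m\in I(F_m),\ \sum_mx_m=1.
\]
Then there is a continuous $g\colon(0,3)\to\R$ such that $\psi_m'=g\circ\phi'$ in the interior of $I(F_m)$, for $m=1,2,3$.
\end{lemma}

\begin{proof}
Regard the descendants of $F_1,F_2,F_3$ as three disjoint families. By Lemma~\ref{l:connect} and induction, the descendants over any one window are connected by neutral relations descending from $r$.

Take such a relation, of generation at least $1$, and an endpoint $t$ of its window. By \eqref{e:S}, its points of slope $t$ satisfy $\sum_mx_m=\sum_m\phi(x_m)=1$. The points $x_m$ obtained in this way are dense in $I(F_m)$. If $t$ is confined to a compact subinterval of $(0,3)$, they stay away from the ends of $I(F_m)$.

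Put $d_m(h)=\psi_m(x_m+h)-\psi_m(x_m)$. The three slopes agree and $\phi'$ is $\frac12$-H\"older, so the hypothesis gives
\begin{equation}\label{e:diff}
|d_m(h)+d_{m'}(-h)|\le C'|h|^{3/2}\qquad(m\ne m')
\end{equation}
for small $|h|$, uniformly for such $t$. Now
\[
d_1(h)+d_1(-h)=[d_1(h)+d_2(-h)]-[d_2(-h)+d_3(h)]+[d_3(h)+d_1(-h)].
\]
By density and continuity, the second differences of $\psi_1$ are therefore $O(|h|^{3/2})$, locally uniformly in the interior of $I(F_1)$. We conclude by the classical dyadic argument. The difference quotients with steps $2h$ and $h$ differ by $O(h^{1/2})$, so they converge locally uniformly along $h=2^{-q}$. Thus $\psi_1$ is $C^1$ in the interior. The same holds for $\psi_2$ and $\psi_3$.

By \eqref{e:diff}, the three derivatives $\psi_m'(x_m)$ agree. By connectedness, the derivative then has a single value at the points of slope $t$ on all descendants over a window with endpoint $t$.

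It follows that $\psi_m'(x)$ depends only on $t=\phi'(x)$. Indeed, suppose first that $t$ is a division point $t_i$. Then all points of slope $t$ lie on arcs over $W_{i-1}$ or $W_i$, and these two groups share the points $-\hat F'(t_i)$. Otherwise $t$ is interior to a window $W$ in every generation. Two points of slope $t$ are then limits of points of slope $\min W$ on arcs over these windows, and continuity of the $\psi_m'$ applies.

This defines $g$. It is continuous because $\phi'$ is a quotient map on the compact preimage of each closed subinterval of $(0,3)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:main}, Part (iii)]
\emph{Step 1: all derivatives are given by one function of the slope.}
Let $\psi$, defined on $I$, be tied to $\psi_0$. Call $[\frac{i-1}N,\frac iN]$ the $i$-th step. If steps $i$ and $i+P$ lie in $I$, apply Lemma~\ref{l:slope} to the neutral relations
\[
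(A_P,\ A_i,\ A_{i+P}^*)\qquad\text{and}\qquad(A_P,\ A^*_{N+1-i},\ A_{N+1-i-P}),
\]
with $\psi_1=\psi_0$, $\psi_2=\psi$, and $\psi_3(z)=-\psi(1-z)$. Since $\phi'(1-z)=\phi'(z)$, we get $\psi'=g\circ\phi'$ on both steps, apart from finitely many points. Here $g$ is determined by $\psi_0$ on $I(A_P)$, so it depends neither on $i$ nor on $\psi$.

The interval $I$ contains at least $2P$ steps, so each of its steps belongs to such a pair. Thus $\psi'=g\circ\phi'$ on $I$ outside a finite set. This applies in particular to $\psi=\psi_0$. It remains to prove that $g$ is affine.

\smallbreak\noindent\emph{Step 2: the tests give linear conditions on $g$.}
For every window $W$ of the construction and every $k$, there is a $k$-test $r=(F_1,F_2,F_3)$ over $W$ such that $I(F_1)$, $I(F_2)$, and $1-I(F_3)$ lie in $I_0$. In generation $0$, take $(A_{P/p_k},A_1,A^*_{P/p_k+1})$. In later generations, Lemma~\ref{l:connect} provides a test descending from $(A_P,A_P,A_{2P}^*)$.

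Let $D$ be the summand of $D_k$ supported on $[t_i,t_{i+2}]$. On this interval,
\[
\hat F_1+\hat F_2+\hat F_3=1-t-\epsilon\,w_k(r)D .
\]
At both ends of the interval we have $D=D'=0$. So there the points $x_m=-\hat F_m'(t)$ satisfy $\sum_mx_m=\sum_m\phi(x_m)=1$. Since $\psi_0$ is tied to itself,
\[
\psi_0(x_1)+\psi_0(x_2)-\psi_0(1-x_3)=0
\]
at both ends. Subtracting these two equations and using \eqref{e:dist} gives $\int gD''\,dt=0$. As $k$ and $i$ vary, $D$ runs through all $V_i+\tilde V_i$ and $V_i+2\tilde V_i$. Hence $\int gV''\,dt=0$ for the B-spline $V$ on any three consecutive cells of $W$.

\smallbreak\noindent\emph{Step 3: the conditions force $g$ to be affine.}
The step function $V''$ is nonzero and orthogonal to $1$, $t$, and $g$. So the averages of $g$ over three consecutive cells depend affinely on the midpoints of the cells. It follows that there is an affine function $\ell_W$ that has the same average as $g$ over every cell of $W$.

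Each half of a subwindow $W_i$ is a cell of $W$. Up to an endpoint, it is also a union of cells of $W_i$. Therefore $\ell_{W_i}$ and $\ell_W$ have the same averages over both halves of $W_i$, and so they are equal. Consequently all $\ell_W$ equal one affine function $\alpha t+\beta$.

The continuous function $g(t)-\alpha t-\beta$ thus has a zero in every cell of every generation. The cells of each generation have dense union in $[0,3]$, and their lengths tend to zero with the generation. Hence $g(t)=\alpha t+\beta$. By Step 1, every $\psi$ tied to $\psi_0$ equals $\alpha\phi(x)+\beta x$ up to a constant.
\end{proof}

\end{document}
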